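# How Much of the Two-Channel Regret Bound Is True?

Claude

*Autonomous unpublished manuscript*

# A Short Proof, a Counterexample, and a Repair

## Abstract

A long reasoning trace can be cut short to obtain free but biased feedback about smaller token budgets. The main theorem of Anonymous (2027), Theorem 8, bounds the regret of an algorithm that uses this feedback, TruncUCB, by a minimum over trust sets. **That theorem is false as printed, so it has no proof at full strength.** We give a short, self-contained proof of a corrected version. The per-level bound acquires an explicit factor $\kappa=O(\sqrt{\log T})$, which equals $1$ at the source's numerical parameters for all $T\le10^6$. The pooled bound acquires a factor $\kappa\sqrt K$, where $K$ is the number of budgets. A family of instances with neither noise nor bias shows that both factors are necessary up to absolute constants. Finally, a different selection rule recovers the intended pooled rate up to a logarithmic factor.

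## 1 Introduction

An allocator that pays for one budget can also score every smaller budget by truncation. TruncUCB keeps two estimators for each budget level: a *native* one fitted to paid observations, and a *pooled* one that also uses truncated observations. Anonymous (2027), henceforth *the source*, bounds the regret of each separately and combines the results. Its argument uses two cited linear-bandit lemmas, a singular value decomposition, matrix concentration with a burn-in, a telescoping sum, and a partition of rounds for each trust set.

Most of this can be removed. The pooled estimator only needs to be optimistic, and one determinant then handles all trust sets together.

**There are three results.**

1. **A short proof of the corrected theorem** (§4). The argument has three steps, and the two lemmas it needs are proved here in a few lines.
2. **The correction is necessary** (§5). TruncUCB can exceed the printed per-level and pooled bounds by unbounded factors. On the same instances it matches the corrected bounds up to constants.
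3. **A repair** (§6). Playing the largest level that survives elimination gives regret that depends on $K$ only logarithmically.

**Scope of the claims.** The confidence and determinant arguments are standard. New here are the reduction of the per-level bound to them, the matching counterexample, and the analysis of the repair. The source's measurements are not examined.

## 2 Related Work

**Linear bandits.** Our confidence bound and determinant potential are those of Abbasi-Yadkori et al. (2011), whose mixture proof we reproduce. The estimate for bounded bias is the projection bound of Zanette et al. (2020), which also appears as the source's Lemma 18. Li et al. (2019) show that the logarithm in the potential bound is unavoidable for adversarial features. Our counterexample borrows their use of geometrically spaced scales. Its contexts are i.i.d., however, so the algorithm itself has to produce the unfavourable order.

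**Biased auxiliary data.** Cheung & Lyu (2024) take the smaller of a native and a pooled upper bound, and Zhou et al. (2026) do so for linear bandits. Both show that this preserves the ordinary online guarantee, which is our Step 1. Their auxiliary data are collected beforehand, whereas TruncUCB selects its own.

**One-sided feedback.** Playing an extreme surviving arm is the approach of Zhao & Chen (2019) and Han et al. (2020). The latter obtain regret nearly independent of the number of arms for i.i.d., partially ordered contexts with cross-learning. Section 6 uses that rule with linear models and no order on contexts. Its analysis adapts the random-subsample view of leverage scores in Cohen et al. (2014). Wen et al. (2024) show that, with many adversarial contexts, regret is governed by the maximum acyclic subgraph, which here has size $K$.

We know of no other analysis of TruncUCB.

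## 3 Setup

**Model.** In round $t\le T$ a context $x_t$ is drawn from a fixed distribution, independently of the past. Its feature vector $\phi_t=\phi(x_t)\in\mathbb R^d$ has norm at most $1$. The learner plays a level $k_t\in[K]$ and observes a score for every $j\le k_t$. Utility is $u(x,k)=q(x,k)-\lambda c_k$, with $q\in[0,1]$, $\lambda\ge0$ and known costs $0<c_1<\dots<c_K=1$. Regret is
$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_k u(x_t,k)-u(x_t,k_t).$$

**Assumptions.** We keep the source's numbering.

- *Assumption 2.* Given the past, $x_t$ and $k_t$, the score of level $j$ has mean within $\delta_j$ of $q(x_t,j)$. The mean is exact when $j=k_t$. Centered scores are conditionally $\frac12$-sub-Gaussian.
- *Assumption 3.* $q(x,k)=\langle\phi(x),\theta_k\rangle$ with $\|\theta_k\|\le S$.
- *Assumption 4.* $\mathbb E[\phi\phi^\top]\succeq\sigma^2I$ with $\sigma>0$. Taking traces gives $\sigma^2d\le1$.

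Fix $\varrho>0$ and $\delta\in(0,1)$. Put $\delta_{\max}=\max_k\delta_k$, $L=\log(1+T/(d\varrho))$ and
$$\beta_m=\tfrac12\sqrt{2\log(2K/\delta)+d\log(1+m/(d\varrho))}+\sqrt\varrho\,S .$$
The source displays $\log(1/\delta)$, and its proof absorbs $\log(2K/\delta)$ into $\beta$. We write that convention out. Our counterexamples hold under either choice.

**The algorithm.** An estimator with samples $(\phi_s,y_s)_{s\le m}$ has
$$V=\varrho I+\sum_s\phi_s\phi_s^\top,\qquad \hat\theta=V^{-1}\sum_s y_s\phi_s,\qquad \Gamma(x)=(\beta_m+b\sqrt m)\,\|\phi(x)\|_{V^{-1}} .$$
Its upper bound is $\langle\phi(x),\hat\theta\rangle+\Gamma(x)$. The native estimator of level $k$ uses past rounds with $k_s=k$ and has $b=0$. The pooled estimator uses past rounds with $k_s\ge k$ and has $b=\delta_k$. It is used only while $k$ is *trusted*, meaning $\delta_k\le\tau_t:=\sigma\beta_t\sqrt{dKL/t}$. This threshold decreases in $t$.

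Let $U_k$ be the minimum of $1$ and the available upper bounds for level $k$ at $x_t$. TruncUCB, in the mode OFF treated by Theorem 8, plays the smallest maximizer of $U_k-\lambda c_k$. Its pruning step can be omitted: since $U_k\le1$, it retains a nonempty superlevel set of this index, and hence every maximizer.

**The printed statement.** Define
$$B_{\rm ex}=2\beta_T\sqrt{2dKTL},\qquad f_k(n)=\frac{\sqrt2}{\sigma}\big(2\beta_T\sqrt n+\delta_kn\big),\qquad B_{\rm po}=\max_kf_k(T),$$
$$F(\mathcal T)=B_{\rm ex}\sqrt{1-|\mathcal T|/K}+\sum_{k\in\mathcal T}f_k(T/K).$$
Theorem 8 asserts that, with probability at least $1-\delta$,
$$R_T\le2\min_{\mathcal T\subseteq[K]}F(\mathcal T),\tag{1}$$
$$R_T\le2\min\{B_{\rm ex},B_{\rm po}\}.\tag{2}$$
Inequality (1) is the source's equation (14). The theorem also lists three consequences: (a) the rate $\widetilde O(\beta_T\sqrt{dKT})$, (b) the trust threshold $\tau_T$, and (c) saturation after $2\beta_T^2/\delta_k^2$ pooled observations.

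## 4 How short can the proof be?

All proofs are in Appendix A. Let $L_K=\log(1+T/(dK\varrho))$ and
$$B=\sqrt{(4\beta_T^2+1)\,dKTL_K},\qquad G=\frac{4\beta_T\sqrt{2KT}}{\sigma},\qquad \kappa=\max\{1,B/G\}.$$
Here $G$ is the value of $2F([K])$ at zero bias.

**Theorem 1** (Corrected two-channel bound). *Under Assumptions 2 and 3, with probability at least $1-\delta$, TruncUCB satisfies*
$$R_T\le B\le\min\Big\{B_{\rm ex},\ \ 2\kappa\min_{\mathcal T\subseteq[K]}F(\mathcal T),\ \ 2\kappa\sqrt K\,B_{\rm po}\Big\}.\tag{3}$$
*Moreover, $B\le2F(\mathcal T)$ whenever $|\mathcal T|\le3K/4$. Under Assumption 4, $\kappa\le\max\{1,\sqrt L/2\}$.*

**What holds as printed.** The native half of (2), and therefore claim (a), holds with the constant halved. Inequality (1) holds unchanged whenever
$$(B/G)^2=\Big(1+\frac1{4\beta_T^2}\Big)\frac{\sigma^2dL_K}{8}\le1 .$$
The source uses $d=6$, $K=5$, $\sigma^2=0.098$, $\varrho=1$ and $\delta=0.05$. Then $4\beta_T^2>10$, and $L_K<10.5$ for $T\le10^6$. Thus $(B/G)^2<0.85$ and $\kappa=1$ throughout that range.

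**Why so little is needed.** The $K$ pooled terms in (1) each contain $\sqrt{T/K}$, so together they contain $\sqrt{KT}$. No trust set can therefore improve on the native bound by more than a logarithmic factor. In particular, substituting $\mathcal T=[K]$ in (1) does not give (2).

## 5 What the printed statement gets wrong

**A first example.** Take $d=1$, $\phi\equiv1$, $\varrho=S=\sigma=1$, $\lambda=0$ and $K=T+1$. Let scores be exact and all $\delta_k=0$, with quality $1$ at level $K$ and $0$ elsewhere. An unobserved level has $U_k=1$, so by induction round $t$ plays a level at most $t$. Hence $R_T=T$, whereas (2) promises $O(\sqrt{T\log(T/\delta)})$.

One might blame this on a missing burn-in term. The next result excludes that explanation and also refutes (1).

**Theorem 2** (Both factors are necessary). *Let $J\ge4$ and $N\ge4^J$ be integers, and set $K=2^J$, $T=JKN/2$ and $\delta=1/T$. There is an instance satisfying Assumptions 2–4, with $d=2$, $\varrho=1$, $S=\sqrt2$, $\sigma=1/4$, exact scores and all $\delta_k=0$, on which TruncUCB satisfies*
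$$R_T\ \ge\ \frac{\sqrt J}{500}\cdot2F([K])\ =\ \frac{\sqrt{JK}}{500}\cdot2B_{\rm po}$$
*with probability at least $1/2$. For $N=4^J$, this matches every upper bound in (3) up to an absolute constant.*

Since $J$ is arbitrary, no larger absolute constant repairs (1) or (2). Since $N$ can grow with $K$ fixed, no additive burn-in of order $K\log T$ repairs them either.

**Where the source's proof fails.** There are three gaps in its Appendix L.4.

- Step 3b applies Assumption 4 to the pooled designs. Those designs contain only contexts that the algorithm selected, which need not be diverse.
- Step 3b replaces the current count $m_k(t)$ by the final count $m_k(T)$ in a denominator. That inequality points the wrong way.
- Step 4 charges each level for $T/K$ rounds, regardless of how often it is played.

**What survives of that argument.** Call a pooled design with $m$ samples *spread* if $V\succeq\frac12\sigma^2mI$. Parts (ii) and (iii) below are precise versions of claims (b) and (c).

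**Proposition 3** (Per-level regret, trust and saturation). *Under Assumptions 2–4:*

*(i) With probability at least $1-\delta$, every level $k$ that is trusted and has a spread design at each of its $n_k$ plays contributes at most $2f_k(n_k)$ to $R_T$.*

*(ii) The pooled term $f_k(T/K)$ is at most the native share $B_{\rm ex}/K$ if and only if $\delta_k\le2\big(1-(\sigma^2dL)^{-1/2}\big)\tau_T$.*

*(iii) The pooled radius always satisfies $\Gamma(x)\ge\delta_k\|\phi(x)\|\sqrt{m/(m+\varrho)}$. If the design is spread and $2\beta_T^2/\delta_k^2\le m\le T$, then also $\Gamma(x)\le(1+\sqrt2)\delta_k/\sigma$.*

## 6 Repair: what a different selection rule changes

In both examples TruncUCB climbs the ladder from below, so its free observations concern levels it has already passed. The remedy is to descend from above.

**The rule.** Use only the pooled estimators, with no trust test. Epoch $\ell\ge0$ consists of rounds $2^\ell,\dots,2^{\ell+1}-1$. Start from $A_0(x)=\{k:\lambda(c_k-c_1)\le1\}$. During epoch $\ell$, play $\pi_\ell(x)=\max A_\ell(x)$. At its end, writing $V_k$ for the pooled design of level $k$, set
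$$g_\ell(x)=\big(\beta_T+\delta_{\max}2^{(\ell+1)/2}\big)\,\|\phi(x)\|_{V_{\pi_\ell(x)}^{-1}} .$$
Let $A_{\ell+1}(x)$ consist of the members of $A_\ell(x)$ whose estimated utility is within $2g_\ell(x)$ of the best estimate in $A_\ell(x)$. These sets can be computed on demand from the stored end-of-epoch estimators.

**Theorem 4** (The pooled rate). *Let $\varrho\ge1$ and $H=dL+\log(8T/\delta)$. Under Assumptions 2 and 3, with probability at least $1-\delta$, this rule satisfies*
$$R_T\le18\sqrt H\,\big(2\beta_T\sqrt T+\delta_{\max}T\big).$$

The guarantees of Theorems 1 and 4 are both known before the first round. Running the algorithm with the smaller one gives
$$R_T\le\min\big\{B_{\rm ex},\ 13\sigma\sqrt H\,B_{\rm po}\big\}.$$
Under Assumption 4, $\sigma^2H\le L+\log(8T/\delta)$. This recovers (2) up to the square root of a logarithm.

## 7 Limitations

**Tightness is worst-case.** Theorem 2 refutes (1) only for extremely large $K$. It does not decide whether (1) holds for a short ladder when $\kappa>1$. **The repair changes the algorithm.** Theorem 4 is not a statement about TruncUCB, and we do not show that its logarithm is necessary. **Spread is an additional hypothesis.** Proposition 3 assumes it where stated.

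## 8 Conclusion

Optimism and one determinant give the worst-case regret of TruncUCB, and they imply the per-level bound up to a factor that cannot be removed. Avoiding the factor $\sqrt K$ requires a different selection rule.

## Reproducibility and AI Use Statement

This paper was written by an AI system. No result depends on simulation, and the proofs have not been machine-checked.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. How faithful is a truncated reasoning trace? Measuring and modeling biased feedback in test-time compute allocation. Submission to *ICLR*, 2027.

W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch, 2024. arXiv:2405.02594.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation, 2014. arXiv:1408.5099.

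Y. Han, Z. Zhou, and T. Weissman. Optimal no-regret learning in repeated first-price auctions, 2020. arXiv:2003.09795.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019. arXiv:1904.00242.

Y. Wen, Y. Han, and Z. Zhou. Stochastic contextual bandits with graph feedback: From independence number to MAS number, 2024. arXiv:2402.18591.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

H. Zhao and W. Chen. Stochastic one-sided full-information bandit. *ECML PKDD*, 2019.

K. Zhou, Z. Wu, B. Li, W. Chen, and F. Kong. Hybrid linear bandits with biased offline data, 2026. arXiv:2612.40103.

## A Proofs

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

**Lemma 5** (Determinant). *Let $a_1,\dots,a_m\in\mathbb R^D$ have norm at most $1$, and let $V_s=\varrho I+\sum_{r\le s}a_ra_r^\top$. Then*
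$$\sum_{s\le m}\log\big(1+\|a_s\|^2_{V_{s-1}^{-1}}\big)=\log\det(V_m/\varrho)\le D\log\big(1+m/(D\varrho)\big).$$

*Proof.* Adding $a_sa_s^\top$ multiplies the determinant by $1+\|a_s\|^2_{V_{s-1}^{-1}}$. The inequality is AM–GM for the eigenvalues of $V_m$, whose sum is at most $D\varrho+m$. □

**Lemma 6** (Confidence). *Under Assumptions 2 and 3 and any selection rule, each estimator of level $k$ satisfies, with probability at least $1-\delta/(2K)$,*
$$|\langle\phi(x),\hat\theta\rangle-q(x,k)|\le\Gamma(x)\quad\text{for all }x\text{ and all times}.$$
*With exact scores, the left side is always at most $\sqrt\varrho\,S\,\|\phi(x)\|_{V^{-1}}$.*

*Proof.* Write $y_s=\langle\phi_s,\theta_k\rangle+b_s+\eta_s$, where $|b_s|\le b$ and $\eta_s$ is the centered score. Let $\xi=\sum_s\eta_s\phi_s$. A sample's inclusion is decided before its noise is drawn. So for every $h\in\mathbb R^d$,
$$\exp\big(\langle h,\xi\rangle-\tfrac18h^\top(V-\varrho I)h\big)$$
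is a supermartingale started at $1$. Its average over $h\sim\mathcal N(0,4I/\varrho)$ is $\det(V/\varrho)^{-1/2}\exp(2\|\xi\|^2_{V^{-1}})$. By Ville's inequality and Lemma 5, with the stated probability $\|\xi\|_{V^{-1}}\le\beta_m-\sqrt\varrho S$ at all times.

Let $v=V^{-1}\phi(x)$ and $z=\|\phi(x)\|_{V^{-1}}$, so that $z^2=v^\top Vv=\varrho\|v\|^2+\sum_s\langle v,\phi_s\rangle^2$. Then
$$\langle\phi(x),\hat\theta-\theta_k\rangle=\langle v,\xi\rangle-\varrho\langle v,\theta_k\rangle+\sum_sb_s\langle v,\phi_s\rangle .$$
By Cauchy–Schwarz, the three terms have absolute values at most $z\|\xi\|_{V^{-1}}$, $z\sqrt\varrho S$ and $zb\sqrt m$. With exact scores only the middle term is present. □

### A.1 Proof of Theorem 1

With probability at least $1-\delta$, Lemma 6 holds for all $2K$ estimators. Work on this event.

*Step 1: one round.* Let $z_t=\|\phi_t\|_{V^{-1}}$, where $V$ is the current native design of $k_t$. Every $U_k$ is at least $q(x_t,k)$, and $k_t$ maximizes $U_k-\lambda c_k$. Hence
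$$0\le r_t\le U_{k_t}-q(x_t,k_t)\le\min\{1,\,2\beta_Tz_t\}.\tag{4}$$
Adding $r_t^2\le4\beta_T^2z_t^2$ to $r_t^2z_t^2\le z_t^2$ gives
$$r_t^2\le(4\beta_T^2+1)\frac{z_t^2}{1+z_t^2}\le(4\beta_T^2+1)\log(1+z_t^2).$$

*Step 2: all rounds.* Apply Lemma 5 in dimension $dK$ to the vectors having $\phi_t$ in block $k_t$ and zeros elsewhere. This gives $\sum_t\log(1+z_t^2)\le dKL_K$. Therefore $R_T\le(T\sum_tr_t^2)^{1/2}\le B$.

*Step 3: all trust sets.* Since $4\beta_T^2\ge2\log2>1$ and $L_K\le L$, we have $B\le B_{\rm ex}$. For any $\mathcal T$, put $\alpha=|\mathcal T|/K$ and drop the nonnegative bias terms:
$$2F(\mathcal T)\ \ge\ 2\sqrt{1-\alpha}\,B_{\rm ex}+\alpha G\ \ge\ (1-\alpha)B+\alpha G\ \ge\ \min\{B,G\}=B/\kappa .$$
If $\alpha\le3/4$, the first inequality already gives $2F(\mathcal T)\ge B$. Also, $2\sqrt K B_{\rm po}\ge G\ge B/\kappa$. Finally, $\sigma^2d\le1$ gives $(B/G)^2\le L/4$. □

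### A.2 Proof of Theorem 2

*Step 1: the instance.* Let $\lambda=0$ and $\varepsilon=\sqrt{\log T/(6N)}$. Since $T\le N^2$, we have $\log T\le N$ and $\varepsilon<1/2$. The contexts are $0,1,\dots,J$. Context $0$ has probability $1/2$, and each of the others has probability $1/(2J)$. Set
$$\phi(i)=(1-2^{-i},\,2^{-i}),\qquad\theta_1=(0,1),\qquad\theta_K=(1,1),\qquad\theta_k=(1-\varepsilon)(1,1)\quad(1<k<K).$$
Thus $q(i,1)=2^{-i}$, $q(i,K)=1$, and every intermediate level has quality $1-\varepsilon$. Each score equals the corresponding quality.

For $i\ge1$, the matrix $\phi(0)\phi(0)^\top+\phi(i)\phi(i)^\top$ has determinant at least $1/4$ and trace at most $2$. It therefore dominates $I/8$. Averaging gives $\mathbb E[\phi\phi^\top]\succeq I/16$.

Because $\delta=1/T$, we have $\beta_m-S\ge\sqrt{(\log T)/2}$. By the exact case of Lemma 6, the upper bound from either estimator of level $k$, with design $V$, is at least
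$$q(i,k)+\sqrt{(\log T)/2}\;\|\phi(i)\|_{V^{-1}}.\tag{5}$$
The algorithm never plays above a level with $U_k=1$. In particular, context $0$ always receives level $1$.

*Step 2: arrivals.* Divide time into $K/2$ phases of $JN$ rounds, numbered from $1$. In a given phase, the count of a given nonzero context has mean $N/2$ and variance at most $N/2$. By Chebyshev's inequality it exceeds $N$ with probability at most $2/N$. Likewise, the total count of nonzero contexts is below $T/3$ with probability at most $9/T$. Since $JK/N+9/T<1/2$, with probability at least $1/2$ none of these events occurs. Assume this from now on.

*Step 3: in phase $p$, context $i\ge1$ receives a level at most $p+i$.* We use induction over rounds. Put $k=p+i$, so that $2\le k\le K/2+J<K$. Let $V$ be either design of level $k$.

Consider an earlier round contributing to $V$, with context $j$ and phase $p'\le p$. It played a level at least $k\ge2$, so $j\ge1$. By induction, $p'+j\ge p+i$. Thus $j=i+a$ for some $a\ge0$, and $p-a\le p'\le p$. For each $a$ there are at most $(a+1)N$ such rounds. Since $N4^{-i}\ge1$,
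$$V_{22}\le1+N4^{-i}\sum_{a\ge0}(a+1)4^{-a}=1+\tfrac{16}9N4^{-i}\le3N4^{-i}.$$
Cauchy–Schwarz gives $4^{-i}=\phi(i)_2^2\le V_{22}\,\|\phi(i)\|^2_{V^{-1}}$, so $\|\phi(i)\|^2_{V^{-1}}\ge1/(3N)$. By (5), both upper bounds of level $k$ are at least $(1-\varepsilon)+\varepsilon=1$. Hence $U_k=1$, which completes the induction.

*Step 4: regret.* Level $K$ is never played, so each nonzero context costs at least $\varepsilon$. Using $T/N=JK/2$,
$$R_T\ge\frac{\varepsilon T}3=\frac{\sqrt{JKT\log T}}{3\sqrt{12}}.$$
Since $T\ge\max\{2K,8192\}$, we have $\beta_T\le\frac12\sqrt{6\log T}+\sqrt2\le2\sqrt{\log T}$. Consequently
$$2F([K])=2\sqrt K B_{\rm po}=G\le46\sqrt{KT\log T}.$$
The lower bound follows from $46\cdot3\sqrt{12}<500$. If $N=4^J$, then $L=O(J)$, so every upper bound in (3) is $O(\sqrt J\,G)$. □

*Remark 7* (Tie-breaking is not the cause). For $0<\lambda\le\varepsilon/2$, a level with $U_k=1$ strictly beats every higher level. The same proof then gives half the stated lower bound.

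### A.3 Proof of Proposition 3

(i) Work on the event of §A.1. By (4), the first play of $k$ costs at most $1\le2\sqrt2\beta_T/\sigma$. At play $j+1$ the pooled design has $m\ge j$ samples and is spread, so
$$r_t\le U_k-q(x_t,k)\le2\Gamma(x_t)\le\frac{2\sqrt2}\sigma\Big(\frac{\beta_T}{\sqrt j}+\delta_k\Big).$$
Sum these bounds using $1+\sum_{1\le j<n}j^{-1/2}\le2\sqrt n$.

(ii) Substituting the definitions gives
$$f_k(T/K)=\frac{B_{\rm ex}}K\Big(\frac1{\sigma\sqrt{dL}}+\frac{\delta_k}{2\tau_T}\Big).$$

(iii) The lower bound follows from $V\preceq(m+\varrho)I$. For the upper bound, use $\beta_m\le\delta_k\sqrt{m/2}$ and $\|\phi(x)\|_{V^{-1}}\le\sqrt{2/(\sigma^2m)}$. □

### A.4 Proof of Theorem 4

*Step 1: a fixed policy.* Fix a map $\pi$ from contexts to levels, and let $1\le n\le T$. Draw $n$ "old" and $2n$ "new" contexts independently. Let $W_k$ be $\varrho I$ plus the sum of $\phi(x)\phi(x)^\top$ over old contexts with $\pi(x)\ge k$. We claim that, with probability at least $1-\gamma$,
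$$\sum_{x\text{ new}}\|\phi(x)\|^2_{W_{\pi(x)}^{-1}}\le5\big(dL+\log(4n/\gamma)\big).\tag{6}$$

To see this, draw $3n$ contexts and independently mark each as old with probability $1/3$, and as new otherwise. Conditioning on exactly $n$ old marks recovers the original experiment. That event has probability at least $1/(3n+1)\ge1/(4n)$, because $n$ is the mode of the binomial distribution.

Before conditioning, sort the contexts by decreasing $\pi$, breaking ties by index, and reveal the marks in that order. Let $w_i$ be the squared norm of the $i$th feature vector in the inverse of the regularized design of the *preceding old* contexts. Then $w_i$ is known before mark $i$ is revealed, and $w_i\le1$ because $\varrho\ge1$. For a new context, that design is dominated by $W_{\pi(x)}$, so $w_i$ bounds its term in (6).

For $w\in[0,1]$,
$$\tfrac23(1+w/4)+\tfrac13(1+w)^{-1}\le\tfrac23(1+w/4)+\tfrac13(1-w/2)=1 .$$
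Hence
$$M=\prod_{i\text{ new}}(1+w_i/4)\prod_{i\text{ old}}(1+w_i)^{-1}$$
has mean at most $1$. After conditioning, its mean is at most $4n$. By Markov's inequality, $M\le4n/\gamma$ with conditional probability at least $1-\gamma$. Lemma 5 gives $\sum_{i\text{ old}}\log(1+w_i)\le dL$. Taking logarithms and using $\log(1+w/4)\ge w/5$ proves (6).

*Step 2: elimination.* With probability at least $1-\delta/2$, Lemma 6 holds for all $K$ pooled estimators. A level outside $A_0(x)$ is strictly worse than level $1$, and a level inside it has regret at most $2$.

At the end of epoch $\ell$, each estimator has fewer than $2^{\ell+1}$ samples. Every $k\in A_\ell(x)$ has $V_k\succeq V_{\pi_\ell(x)}$, so its estimated utility is accurate to within $g_\ell(x)$. By induction, optimal levels always survive, and every member of $A_{\ell+1}(x)$ has regret at most $4g_\ell(x)$.

*Step 3: summing over epochs.* Let $n=2^\ell$ with $2n\le T$. Conditional on the history before epoch $\ell$, the policy $\pi_\ell$ is fixed. Apply (6) to it with $\gamma=n\delta/(2T)$, taking epoch $\ell$ as old and epoch $\ell+1$ as new. If necessary, extend the context sequence beyond $T$. These failure probabilities sum to at most $\delta/2$, and the right side of (6) equals $5H$.

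Since $V_k\succeq W_k$, Step 2 and Cauchy–Schwarz bound the regret in epoch $\ell+1$ by
$$4\big(\beta_T+\delta_{\max}\sqrt{2n}\big)\sqrt{2n\cdot5H}.$$
Over powers of two with $2n\le T$, we have $\sum\sqrt{2n}\le3.5\sqrt T$ and $\sum2n\le2T$. Including the first round,
$$R_T\le2+\sqrt H\big(32\beta_T\sqrt T+18\,\delta_{\max}T\big).$$
Finally, $\beta_T\ge1/2$ and $H\ge1$ give $2\le4\beta_T\sqrt{HT}$, which yields the stated bound. □
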